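# The Elimination Order in the Burer–Monteiro–Zhang Transformation: An Exponential Lower Bound and a Pivoting Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang turn the dual of the MAXCUT semidefinite relaxation into a problem over the positive orthant by taking the diagonal of a Cholesky factor as the variable. We ask whether the elimination order of that factorization affects the number of line searches needed to solve the problem, and we show that the effect can be exponential.

We construct instances of size $n$, with bounded weights of both signs, and an order with linear fill, such that barrier descent methods that keep this order need $2^{\Omega(n)}$ steps to reach inverse-polynomial accuracy. The search directions are arbitrary. We assume that the method passes near the central path at one barrier parameter in a stated range, and that its descent does not depend on exponentially accurate step lengths.

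We then give a randomized pivoting rule, with expected cost $\mathcal O(n^3)$, that applies to any positive definite matrix of condition number $\kappa$. With probability at least $1/2$, it returns an order in which the derivative of the diagonal with respect to the pivots has norm at most $(4n\kappa)^6$. With such a reordering before each step, steepest descent on the barrier function solves every normalized instance to accuracy $\epsilon$ in a number of steps bounded by a polynomial, of high degree, in $n$ and $1/\epsilon$.

**Keywords:** semidefinite program, nonlinear programming, Cholesky factorization, randomized pivoting, iteration complexity.

**AMS subject classification:** 90C22, 90C30, 90C60, 65F05.

## 1 Introduction

This paper concerns the cost of solving a semidefinite program (SDP) after a nonlinear change of variables. Burer, Monteiro and Zhang [3] observed that a positive definite matrix with given off-diagonal entries is determined by the diagonal of its Cholesky factor, and that this diagonal can be any positive vector. The dual of the MAXCUT relaxation thereby becomes the minimization of a smooth function over $\Re^n_{++}$, to which line-search methods can be applied. Barrier and other interior-point algorithms based on this idea, with global convergence proofs, were developed in [4, 5].

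A Cholesky factor depends on the order in which the rows are eliminated, so each SDP has $n!$ such reformulations. In [3], reordering appears as a way to reduce fill, and hence the cost of one function evaluation. We ask a different question: *does the order affect the number of steps, and can it always be chosen well?* We know of no published work on this question.

Our answer has two parts. First, a fixed order can map a convex level set into an exponentially thin curved shell, inside which straight steps make almost no progress. This happens for a band matrix with one dense border, eliminated in its natural order. It yields an exponential lower bound for barrier descent methods with arbitrary search directions, under the assumptions on centering and step lengths stated in Theorem 3.3. Second, at every strictly feasible point there is an order whose distortion is polynomial in $n$ and the condition number of the slack matrix (Theorem 4.2). Reordering at each step then gives steepest descent a polynomial bound (Theorem 5.2).

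The closest precedent for the lower bound is Jarre's analysis [9] of Nesterov's Chebyshev–Rosenbrock function, for which polygonal descent paths from a given point need exponentially many segments. We take from it the ideas of counting segments and of chaining nonlinear stages. Allamigeon et al. [1] count segments near the central path of linear programs with extremely large coefficients. In our examples the coefficients are bounded and the original problem is convex, and the difficulty is created by the change of variables.

Our pivoting rule modifies the randomly pivoted Cholesky algorithm of Chen, Epperly, Tropp and Webber [6], which samples pivots in proportion to the diagonal of the Schur complement. We use their observation that this probability cancels the denominator in the elimination formula. Steinerberger [12] makes a related calculation in the Frobenius norm; see also Epperly [7]. Those papers bound the error of low-rank approximations. We need to bound the sensitivity of a factorization whose pivots are prescribed, and for this we introduce weights that decrease during the elimination.

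Section 2 recalls the transformation and computes its derivatives. Section 3 contains the lower bound, and Section 4 the pivoting rule. Section 5 analyzes steepest descent with reordering, and Section 6 lists what remains open.

### 1.1 Preliminary notation

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $e$ for the vector of ones, and $e_i$ for the coordinate vectors. The entrywise product is $A\circ B$, and $A\bullet B\equiv\operatorname{tr}(A^TB)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the largest absolute row sum by $\|\cdot\|_\infty$. For $S\succ0$ we put $\kappa(S)\equiv\|S\|\|S^{-1}\|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Operation counts refer to exact real arithmetic with square roots.

## 2 The Problem Class and the Transformation

Given $H\in\mathcal S^n$ with zero diagonal, let $S(z)\equiv H+\operatorname{Diag}(z)$ and consider

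$$f^*\equiv\min\{e^Tz: S(z)\succeq0\}.\tag{1}$$

This is the dual of $\max\{-H\bullet X:\operatorname{diag}(X)=e,\ X\succeq0\}$. Up to an affine change of objective, the latter is the MAXCUT relaxation with edge weights $H_{ij}$. We allow weights of both signs.

Fix an elimination order, and number the indices accordingly. For $S(z)\succ0$, let $S(z)=LL^T$ be the Cholesky factorization, and put

$$w(z)\equiv\operatorname{diag}(L),\qquad d(z)\equiv w(z)\circ w(z),\qquad W\equiv L^{-1}.$$

The entries of $d$ are the *pivots*. By [3, Lemma 3.5 and Proposition 3.6], the map $z\mapsto w(z)$ is a bijection from $\{z:S(z)\succ0\}$ onto $\Re^n_{++}$ with a smooth inverse $z(w)$. The transformed objective and barrier functions are

$$f(w)\equiv e^Tz(w),\qquad f_\mu(w)\equiv f(w)-2\mu\sum_i\log w_i\qquad(\mu\ge0).$$

Thus $f_\mu(w)=\phi_\mu(z(w))$, where the convex function $\phi_\mu(z)\equiv e^Tz-\mu\log\det S(z)$ does not depend on the order.

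The next two lemmas are standard calculations; for the first, compare [2, 11].

**Lemma 2.1** *For $\zeta\in\Re^n$, let*

$$F\equiv W\operatorname{Diag}(\zeta)W^T,\qquad q_j\equiv\tfrac14F_{jj}^2+\sum_{i<j}F_{ji}^2.\tag{2}$$

*Then*

$$w_j'(z)[\zeta]=\tfrac12w_jF_{jj},\qquad w_j''(z)[\zeta,\zeta]=-w_jq_j,\qquad \|W'(z)[\zeta]\|_F\le\|W\|^3\|\zeta\|.$$

*In particular, the Jacobian of the pivots is the unit lower triangular matrix*

$$J\equiv d'(z)=\operatorname{Diag}(d)\,(W\circ W),\tag{3}$$

*and $z'(w)=2J^{-1}\operatorname{Diag}(w)$.*

**Proof.** We have $S(z+t\zeta)=L(I+tF)L^T$. The $j$-th pivot of $I+tF$ is $1+tF_{jj}-t^2\sum_{i<j}F_{ji}^2+\mathcal O(t^3)$. Taking its square root gives the derivatives of $w_j$, and (3) follows. The Cholesky factor of $I+tF$ is $I+tT+\mathcal O(t^2)$, where $T$ is the lower triangle of $F$ with its diagonal halved. Hence $W'(z)[\zeta]=-TW$, and $\|T\|_F\le\|F\|_F\le\|W\|^2\|\zeta\|$. ∎

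For $\mu>0$, the minimizer $z_\mu$ of $\phi_\mu$ is the point of the central path characterized by $\operatorname{diag}(S_\mu^{-1})=e/\mu$, where $S_\mu\equiv S(z_\mu)$. We measure proximity to it by

$$\Delta_\mu(z)\equiv\bigl(\phi_\mu(z)-\phi_\mu(z_\mu)\bigr)/\mu.$$

**Lemma 2.2** *If $\Delta_\mu(z)\le1$, then the eigenvalues $\sigma_i$ of $S_\mu^{-1}S(z)$ lie in $[1/7,4]$ and satisfy $\sum_i(\sigma_i-1)^2\le32$. Moreover, $e^Tz-f^*\le4n\mu$.*

**Proof.** The characterization of $z_\mu$ gives $\Delta_\mu(z)=\sum_i(\sigma_i-1-\log\sigma_i)$. Each term is nonnegative, exceeds $1$ outside $[1/7,4]$, and is at least $(\sigma_i-1)^2/32$ inside that interval. Since $X=\mu S_\mu^{-1}$ is primal feasible, $e^Tz-f^*\le S(z)\bullet X=\mu\sum_i\sigma_i$. ∎

## 3 A Lower Bound for a Fixed Order

Throughout this section the order is $1,2,\ldots,n$. We state the results first and prove them in Section 3.4.

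### 3.1 Statement of the results

Some restriction on steps is necessary, since a method with arbitrary directions and exact step lengths could jump straight to a nearly optimal point. We require only that the line of the step contain a third acceptable point that is not exponentially close to the two ends.

**Definition 3.1** *Let $\mathcal U\subseteq\Re^n_{++}$. A step from $w$ to $w^+$ is* robust in $\mathcal U$ *if $w,w^+\in\mathcal U$ and $w+t(w^+-w)\in\mathcal U$ for at least one real $t$ with*

$$\min\{|t|,|1-t|\}\ge2^{-n/52}.$$

*It is a* robust descent step *for $f_\mu$ if it is robust in $\{v\in\Re^n_{++}:f_\mu(v)\le f_\mu(w)\}$.*

For $n\ge52$, this includes every step along which $f_\mu$ stays at or below its initial value. It also includes a step that jumps over higher values, provided that it would still descend after some change of its length by a relative amount between $2^{-n/52}$ and $1/2$.

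Let $\mathcal E\equiv\{1,\ldots,\lfloor n/2\rfloor\}$.

**Theorem 3.2** *There are absolute constants $c_0,C_0>0$ such that, for every $n=12K-3$ with $K\ge2$ an integer, there is an instance of (1) with the following properties. Here $\mathcal N\equiv\{w\in\Re^n_{++}:f(w)\le f^*+c_0\}$.*

*(a) The entries of $10^4H$ are integers of magnitude at most $C_0$. Deleting the last row and column of $H$ leaves a matrix of bandwidth less than $36$.*

*(b) At every point of $\mathcal N$, $\|J^{-1}\|\ge2^{n/13}/C_0$.*

*(c) Every step from $w$ to $w^+$ that is robust in $\mathcal N$ satisfies*

$$\|z(w^+)_{\mathcal E}-z(w)_{\mathcal E}\|\le C_0\,2^{-n/104}.$$

By (a), each column of the Cholesky factor has $\mathcal O(1)$ nonzeros. By (c), half of the original variables are effectively frozen inside $\mathcal N$, although $z(\mathcal N)$ is convex.

**Theorem 3.3** *There are absolute constants $c_1,c_2,C_1>0$ such that the following holds for the instances of Theorem 3.2 with $n$ sufficiently large. Suppose that*

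$$C_1/n\le\mu_0\le c_1/\sqrt n,\qquad\Delta_{\mu_0}(z(w^0))\le1.$$

*Let $\mu_0\ge\mu_1\ge\cdots\ge0$, and suppose that each step from $w^{k-1}$ to $w^k$ is a robust descent step for $f_{\mu_k}$. Then*

$$f(w^k)-f^*\ge c_2\,n\mu_0^2\qquad\text{for all }k\le2^{n/105}.$$

The error left is at least of order $1/n$, and it is a positive constant when $\mu_0=c_1/\sqrt n$. The point $w^0$ need not be the first iterate. For large $n$, any barrier schedule that starts above the stated range and decreases to zero by bounded factors has a value inside that range. If the method recenters there, the theorem applies from then on.

### 3.2 The main ideas

Every linear combination $g$ of the functions $w_j(z)$ is linear in the variable $w$. If $g$ is strongly concave in $z$ and almost stationary at $\bar z$, then $w(\bar z)$ is almost an extreme point of $\mathcal N$. We construct such a combination at every point of $\mathcal N$.

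By (3), stationarity is a triangular system involving $W\circ W$. We choose the signs in $W$ so that cancellation keeps $W^{-1}$ bounded. Squaring the entries removes the cancellation, and the coefficients of $g$ roughly double from each block to the preceding one. These coefficients have both signs, so concavity is not automatic. We obtain it from additional indices that contribute much curvature while barely changing the other coefficients.

### 3.3 The construction

Let $m\equiv n-1=12K-4$. Divide $\{1,\ldots,m\}$ into consecutive sets

$$A_1,\ P_1,\ B_1,\ A_2,\ P_2,\ B_2,\ \ldots,\ A_K,\ P_K,\ B_K.$$

Each $A_k$ and each $B_k$ is a pair of indices. Put $V_k\equiv B_{k-1}\cup A_k$, where $B_0=V_0=P_0=\emptyset$. The set $P_k$ consists of one pair $P(j)$ for each $j\in V_k$.

For a pair $\{j,j'\}$ with $j<j'$, let $\chi(\{j,j'\})\equiv(e_j-e_{j'})^T$, and let $\chi(\emptyset)\equiv0$. With $\gamma\equiv1/100$, define a strictly lower triangular $m\times m$ matrix $N$ by its rows:

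$$e_i^TN\equiv\begin{cases}\chi(B_{k-1}),&i\in A_k,\\[2pt] 3e_j^T,&i\in P(j),\\[2pt] \chi(A_k)+\chi(B_{k-1})+\gamma\sum_{j\in V_{k-1}}\chi(P(j)),&i\in B_k.\end{cases}\tag{4}$$

The two rows belonging to any of these pairs are equal, so $\chi(\cdot)N=0$ for every pair. Hence the rows of $N^2$ indexed by $A_k$ or $B_k$ vanish, and it follows that $N^3=0$. Define

$$W_0\equiv I+N,\qquad L_0\equiv W_0^{-1}=I-N+N^2,\qquad M_0\equiv L_0L_0^T.$$

Both $W_0$ and $L_0$ have bounded entries and bandwidth less than $36$. Therefore $cI\preceq M_0\preceq CI$, and $\det M_0=1$. The instance is

$$S^*\equiv\begin{bmatrix}M_0&M_0e\\ e^TM_0&e^TM_0e\end{bmatrix},\qquad z^*\equiv\operatorname{diag}(S^*),\qquad H\equiv S^*-\operatorname{Diag}(z^*).$$

Since $100L_0$ has integer entries, Theorem 3.2(a) holds.

For a strictly feasible $z$, let $\delta\in\Re^m$ consist of the first $m$ entries of $z-z^*$, and let $M\equiv M_0+\operatorname{Diag}(\delta)$. Substituting $M_0e=Me-\delta$ into $z_n=w_n^2+(M_0e)^TM^{-1}(M_0e)$ gives $e^Tz=e^Tz^*+w_n^2+\delta^TM^{-1}\delta$. Thus $z^*$ is optimal, and

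$$f(w)-f^*=w_n^2+\delta^TM^{-1}\delta\ \ge\ w_n^2+\frac{\|\delta\|^2}{\|M_0\|+\|\delta\|}.\tag{5}$$

### 3.4 Proofs and technical results

We work in the ball $\|\delta\|\le r$, where $r\le\min\{1,\lambda_{\min}(M_0)/2\}$ is a sufficiently small absolute constant. In estimates of the form $Cr$, the constant $C$ does not depend on $r$. We set $c_0\equiv r^2/(\|M_0\|+r)\le1$, so that by (5) every point of $\mathcal N$ has $\|\delta\|\le r$.

In this subsection, $W$ denotes the inverse Cholesky factor of $M$. The coordinates $w_1,\ldots,w_m$ depend only on $\delta$. Lemma 2.1, applied to $M$, shows that throughout the ball

$$\|W-W_0\|_F\le Cr,\qquad|w_j-1|\le Cr\quad(j\le m).\tag{6}$$

Fix $\bar\delta$ in the ball, with corresponding matrix $\bar W$. Define $\lambda\in\Re^m$ by $\lambda_i=1/2$ on $B_K$, by $\lambda_i=0$ on $P_K$, and by back substitution in

$$\sum_{j\ge i}\bar W_{ji}^2\lambda_j=0\qquad(i\notin P_K\cup B_K).\tag{7}$$

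Put $\Lambda_k\equiv\sum_{i\in B_k}\lambda_i$ for $1\le k\le K$, and $\Lambda_{K+1}\equiv0$.

**Lemma 3.4** *If $r$ is small enough, then for $1\le k\le K$,*

$$\begin{aligned}-1.1\gamma^2\Lambda_{k+1}\le\lambda_i&\le0&&(i\in P_k),\\ |\lambda_i+\Lambda_k|&\le0.01\Lambda_k&&(i\in A_k),\\ |\lambda_i-\Lambda_k|&\le0.03\Lambda_k&&(i\in B_{k-1}).\end{aligned}$$

*In particular, $\lambda$ is positive on every $B_k$, and $1.9\Lambda_k\le\Lambda_{k-1}\le2.1\Lambda_k$ for $2\le k\le K$.*

**Proof.** We use downward induction on $i$. The assertion for $P_K$ holds by definition. Let $i\in V_k\cup P_k$ with $i\notin P_K$. The induction hypothesis gives $|\lambda_j|\le2\Lambda_k$ for all $j>i$. The columns of $N$ have squared norm at most $22$, so (6) and the Cauchy–Schwarz inequality give

$$\sum_{j>i}\bigl|(\bar W_{ji}/\bar W_{ii})^2-N_{ji}^2\bigr|\le Cr.$$

For small $r$, equation (7) therefore implies

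$$\Bigl|\lambda_i+\sum_jN_{ji}^2\lambda_j\Bigr|\le\gamma^2\Lambda_k/30.\tag{8}$$

If $i\in P_k$, the sum in (8) equals $\gamma^2\Lambda_{k+1}$. Since $\Lambda_k\le2.1\Lambda_{k+1}$, the first assertion follows.

If $i\in V_k$, the pair $P(i)$ contributes at most $18\cdot1.1\gamma^2\Lambda_{k+1}\le0.002\Lambda_k$ to the sum in absolute value. For $i\in A_k$, the rest of the sum equals $\Lambda_k$. For $i\in B_{k-1}$, the rest equals $\Lambda_k+\sum_{j\in A_k}\lambda_j$, which is within $0.02\Lambda_k$ of $-\Lambda_k$. This proves the other two assertions. ∎

Define $\theta_i\equiv\Lambda_k$ for $i\in V_k\cup P_k$ and $\theta_i\equiv1$ for $i\in B_K$, and let $\|\zeta\|_\theta^2\equiv\sum_i\theta_i\zeta_i^2$. The weights $\theta_i$ are nonincreasing in $i$, and $|\lambda_i|\le2\theta_i$. Let

$$g(\delta)\equiv\sum_{j=1}^m\lambda_j\,\frac{w_j(\delta)}{w_j(\bar\delta)}.$$

**Lemma 3.5** *If $r$ is small enough, then for all $\|\delta\|\le r$,*

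$$g(\delta)\le g(\bar\delta)+C-c\,\|\delta-\bar\delta\|_\theta^2.\tag{9}$$

**Proof.** Let $\zeta\in\Re^m$, and let $F^0$ and $q^0_j$ be given by (2) with $W=W_0$. Write $x_k\equiv\sum_{j\in V_k}\zeta_j^2$ and $y_k\equiv\sum_{p\in P_k}\zeta_p^2$. We estimate $q^0_j$ for each of the three kinds of rows in (4).

*Rows $b\in B_k$.* For $p\in P(j)$ we have $F^0_{bp}=(W_0)_{bp}\zeta_p+3(W_0)_{bj}\zeta_j$. This equals $\pm3\zeta_j$ if $j\in V_k$, and $\pm\gamma\zeta_p$ if $j\in V_{k-1}$. All these indices $p$ precede $b$, so

$$q^0_b\ge18x_k+\gamma^2y_{k-1}.$$

*Rows $a\in A_k$.* Put $s=\sum_{j\in B_{k-1}}\zeta_j$. Then $F^0_{aa}=\zeta_a+s$. Among the indices $i<a$, the entry $F^0_{ai}$ equals $\pm\zeta_i$ for $i\in B_{k-1}$, equals $s$ for $i\in A_k$, and vanishes otherwise. Hence

$$q^0_a\le\tfrac34x_k+x_k+2x_k\le4x_k.$$

*Rows $p\in P(j)$.* Here $F^0_{pp}=\zeta_p+9\zeta_j$, and $F^0_{pi}=3(W_0)_{ij}\zeta_j$ for $i<p$. The columns of $W_0$ have squared norm at most $23$, so $q^0_p\le\frac12\zeta_p^2+250\zeta_j^2$. Hence

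$$\sum_{p\in P_k}q^0_p\le\tfrac12y_k+500x_k.$$

Combining these estimates with Lemma 3.4, we obtain

$$\begin{aligned}\sum_j\lambda_jq^0_j&\ge\sum_{k=1}^K\Bigl[\Lambda_k(18x_k+\gamma^2y_{k-1})-8.08\Lambda_kx_k-1.1\gamma^2\Lambda_{k+1}\bigl(\tfrac12y_k+500x_k\bigr)\Bigr]\\ &\ge\sum_{k=1}^K\bigl[9\Lambda_kx_k+0.45\gamma^2\Lambda_{k+1}y_k\bigr]\\ &\ge\tfrac15\gamma^2\|\zeta\|_\theta^2-\|\zeta\|^2.\end{aligned}\tag{10}$$

The term $-\|\zeta\|^2$ accounts for the indices in $P_K\cup B_K$, where $\theta_i=1$.

We next pass from $W_0$ to the matrix $W$ at an arbitrary point of the ball. Let $\Theta\equiv\operatorname{Diag}(\sqrt{\theta_1},\ldots,\sqrt{\theta_m})$. Since $\theta$ is nonincreasing, the map $T\mapsto\Theta T\Theta^{-1}$ does not increase the magnitude of any entry of a lower triangular matrix. Thus $\|\Theta(W-W_0)\Theta^{-1}\|_F\le Cr$ by (6), and $\|\Theta W_0\Theta^{-1}\|\le C$ because $W_0$ is banded. From the identity

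$$\Theta F=(\Theta W\Theta^{-1})\operatorname{Diag}(\Theta\zeta)\,W^T$$

we get $\|\Theta F\|_F+\|\Theta F^0\|_F\le C\|\zeta\|_\theta$ and $\|\Theta(F-F^0)\|_F\le Cr\|\zeta\|_\theta$. Consequently,

$$\sum_j\theta_jq_j\le C\|\zeta\|_\theta^2,\qquad\sum_j\theta_j|q_j-q^0_j|\le Cr\|\zeta\|_\theta^2.$$

Also $|w_j(\delta)/w_j(\bar\delta)-1|\le Cr$. For small $r$, Lemma 2.1 and (10) now give

$$-g''(\delta)[\zeta,\zeta]=\sum_j\lambda_j\frac{w_j(\delta)}{w_j(\bar\delta)}\,q_j\ \ge\ \tfrac1{10}\gamma^2\|\zeta\|_\theta^2-\|\zeta\|^2$$

throughout the ball.

Finally, the $i$-th entry of $\nabla g(\bar\delta)$ is $\frac12\sum_j\bar W_{ji}^2\lambda_j$. By (7) it vanishes outside $P_K\cup B_K$, and it is bounded on those ten indices. Taylor's theorem and $\|\delta-\bar\delta\|\le2$ yield (9). ∎

**Proof of Theorem 3.2.** Part (a) was established in Section 3.3.

For (b), we have just seen that $\|(\bar W\circ\bar W)^T\lambda\|\le C$. On the other hand, $\|\lambda\|\ge\Lambda_1\ge1.9^{K-1}\ge\frac122^{n/13}$. By (3) and (6), the leading $m\times m$ block of $J$ has an inverse of norm at least $c\,2^{n/13}$. Since $J$ is triangular, this inverse is a block of $J^{-1}$.

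For (c), note that an index $i\in\mathcal E$ lies in $V_k\cup P_k$ for some $k\le K/2+1$. Hence $\theta_i\ge1.9^{K/2-1}\ge\frac122^{n/26}$. Suppose that $w^a$, $w^b$ and $\bar w=(1-s)w^a+sw^b$ lie in $\mathcal N$, with $0<s<1$. Denote the corresponding vectors by $\delta^a,\delta^b,\bar\delta$, and construct $g$ at $\bar\delta$. Since $g$ is linear in $w$,

$$g(\bar\delta)=(1-s)g(\delta^a)+s\,g(\delta^b).$$

Applying (9) to both terms gives

$$(1-s)\|\delta^a_{\mathcal E}-\bar\delta_{\mathcal E}\|^2+s\|\delta^b_{\mathcal E}-\bar\delta_{\mathcal E}\|^2\le C\,2^{-n/26}.\tag{11}$$

Now take a robust step, with $t$ as in Definition 3.1, and put $\eta=2^{-n/52}$. If $0<t<1$, both weights in (11) are at least $\eta$, and we use the triangle inequality. If $t>1$, then $w^+$ is the middle point, and $w$ has weight $1-1/t\ge\eta/2$. The case $t<0$ is symmetric. In all cases,

$$\|z(w^+)_{\mathcal E}-z(w)_{\mathcal E}\|^2\le C\eta^{-1}2^{-n/26}=C\,2^{-n/52}.\qquad∎$$

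**Proof of Theorem 3.3.** We first show that all the steps are robust in $\mathcal N$. Put $\ell(w)\equiv2\sum_i\log w_i=\log w_n^2+\log\det M$. Concavity and $\det M_0=1$ give $\log\det M\le C\sqrt n\,\|\delta\|$. By (5), $\|\delta\|\le\|M_0\|+f(w)-f^*$ and $\log w_n^2\le f(w)-f^*$. Hence there is an absolute constant $C_2$ such that, on the whole orthant,

$$\ell(w)\le C_2\sqrt n\,\bigl(1+f(w)-f^*\bigr).$$

Consider

$$U_\mu(w)\equiv f(w)-f^*+\mu\bigl(2C_2\sqrt n-\ell(w)\bigr),$$

which differs from $f_\mu(w)$ by a quantity independent of $w$. If $c_1C_2\le1/2$ and $0\le\mu\le\mu_0$, then $U_\mu(w)\ge\frac12(f(w)-f^*)$. Therefore $U_\mu(w)\le c_0/2$ implies $w\in\mathcal N$. Moreover, for $w\in\mathcal N$ the value $U_\mu(w)$ is nondecreasing in $\mu$.

Comparing $w^0$ with the point at which $\delta=0$ and $w_n^2=\mu_0$, we find

$$U_{\mu_0}(w^0)\le\mu_0\bigl(2+2C_2\sqrt n+\log(1/\mu_0)\bigr)\le c_0/2,$$

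provided that $C_1\ge1$ and $c_1$ is small. By induction, $U_{\mu_k}\le c_0/2$ at all three points associated with the $k$-th step. Thus every step is robust in $\mathcal N$. The point $w(z_{\mu_0})$ minimizes $U_{\mu_0}$, so it also lies in $\mathcal N$.

We next bound the initial error on $\mathcal E$ from below. Write $\mu=\mu_0$, let $\delta$ and $M$ correspond to $z_\mu$, and put $v\equiv M^{-1}\delta$ and $u\equiv M^{-1}M_0e=e-v$. We may assume $r$ so small that $\|v\|\le1/2$. Block inversion gives

$$S_\mu^{-1}=\begin{bmatrix}M^{-1}&0\\0&0\end{bmatrix}+\frac1{w_n^2}\begin{bmatrix}u\\-1\end{bmatrix}\begin{bmatrix}u\\-1\end{bmatrix}^T.\tag{12}$$

The condition $\operatorname{diag}(S_\mu^{-1})=e/\mu$ says that $w_n^2=\mu$ and $v_i(2-v_i)=\mu(M^{-1})_{ii}$. Hence $c\mu\le v_i\le C\mu$ for all $i$. Only boundedly many nonzero entries of $M$ join $\mathcal E$ to its complement, so

$$v_{\mathcal E}^T\delta_{\mathcal E}=v_{\mathcal E}^T(Mv)_{\mathcal E}\ge cn\mu^2-C\mu^2.$$

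Since $\|v_{\mathcal E}\|\le C\sqrt n\,\mu$, we get $\|\delta_{\mathcal E}\|\ge c\sqrt n\,\mu$ for large $n$.

Let $\delta^k$ correspond to $w^k$, and let $Z\equiv\operatorname{Diag}(z(w^0)-z_\mu)$. Expand $\operatorname{tr}(S_\mu^{-1}ZS_\mu^{-1}Z)$ using (12), and discard the two unmixed terms, which are nonnegative. By Lemma 2.2 and $u_i\ge1/2$,

$$32\ge\operatorname{tr}(S_\mu^{-1}ZS_\mu^{-1}Z)\ge\frac2\mu\,\bigl\|M^{-1/2}\bigl(u\circ(\delta^0-\delta)\bigr)\bigr\|^2\ge\frac c\mu\,\|\delta^0-\delta\|^2.$$

Thus $\|\delta^0_{\mathcal E}\|\ge c\sqrt n\,\mu-C\sqrt\mu$. If $C_1$ is large enough, the second term is at most half the first.

Theorem 3.2(c) now gives $\|\delta^k_{\mathcal E}\|\ge c\sqrt n\,\mu-kC_02^{-n/104}$. For $k\le2^{n/105}$ and large $n$, the second term is again at most half the first. The conclusion follows from (5). ∎

## 4 Choosing the Order

The matrix $M_0$ has bounded condition number, yet in the natural order the inverse of its Jacobian (3) is exponentially large. We now show that reordering always removes this behavior. In this section $S$ is any positive definite matrix, and $J$ is the Jacobian of its pivots with respect to its diagonal.

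### 4.1 The pivoting rule

**Algorithm 4.1** Start with $R=\{1,\ldots,n\}$, $A=S$, and $\omega_a=1$ for all $a$. While $R\ne\emptyset$, perform the following round.

1. Compute $\tau\equiv\sum_{i\in R}\omega_iA_{ii}$ and, for each $a\in R$,
$$\rho_a\equiv\frac1{\tau A_{aa}}\sum_{i\in R}\omega_iA_{ai}^2,\qquad\omega_a^+\equiv\frac{\omega_a}{1+\rho_a}.$$
2. Select at most one index, choosing $i\in R$ with probability $\omega_i^+A_{ii}/(2\tau)$.
3. If $i$ is selected, make it the next index of the order, remove it from $R$, and replace $A$ by the Schur complement with entries $A_{ab}-A_{ai}A_{ib}/A_{ii}$.
4. Replace $\omega$ by $\omega^+$.

Since $A_{ai}^2\le A_{aa}A_{ii}$, we have $0<\rho_a\le1$ and $\omega_a/2\le\omega_a^+\le\omega_a$. A round therefore selects an index with probability between $1/4$ and $1/2$. Each round costs $\mathcal O(n^2)$ operations, so the expected total is $\mathcal O(n^3)$.

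**Theorem 4.2** *For every positive definite $S\in\mathcal S^n$, with probability at least $1/2$ the order returned by Algorithm 4.1 satisfies*

$$\|J^{-1}\|_F\le\bigl(4n\,\kappa(S)\bigr)^6.$$

**Proof.** See Section 4.2. ∎

### 4.2 Proofs and technical results

The two lemmas below concern one round, and expectations are conditional on the state at its beginning. The first shows that the weights decrease fast enough to absorb the growth of a perturbation. The second limits how small they can become.

**Lemma 4.3** *Let $E$ be a symmetric matrix indexed by $R$, with zero diagonal. If no index is selected, put $E^+=E$. If $i$ is selected, let $E^+$ have zero diagonal and entries*

$$E^+_{ab}=E_{ab}-\frac{A_{ai}E_{ib}+E_{ai}A_{ib}}{A_{ii}}\qquad(a,b\in R\setminus\{i\},\ a\ne b).\tag{13}$$

*Then*

$$\mathbb E\sum_{a,b}\omega_a^+\omega_b^+(E^+_{ab})^2\le\sum_{a,b}\omega_a\omega_bE_{ab}^2.$$

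**Proof.** Let $D\equiv\operatorname{Diag}(\omega^+)^{1/2}$, $B\equiv DAD$ and $G\equiv DED$, and denote the columns of $B$ and $G$ by $b_i$ and $g_i$. Index $i$ is selected with probability $B_{ii}/(2\tau)$. In that event, the sum on the left consists of some of the squared entries of $G-(b_ig_i^T+g_ib_i^T)/B_{ii}$. It is therefore at most

$$\|G\|_F^2-\frac{4\,b_i^TGg_i}{B_{ii}}+\frac{4\|b_i\|^2\|g_i\|^2}{B_{ii}^2}.$$

If no index is selected, the sum equals $\|G\|_F^2$. Its expectation is thus at most

$$\|G\|_F^2-\frac2\tau\operatorname{tr}(BG^2)+\frac2\tau\sum_i\frac{\|b_i\|^2}{B_{ii}}\|g_i\|^2.$$

We have $\operatorname{tr}(BG^2)\ge0$ because $B\succ0$. Also $\|b_i\|^2/B_{ii}=\sum_a\omega_a^+A_{ai}^2/A_{ii}\le\tau\rho_i$. The expectation is therefore at most

$$\sum_{a,b}(1+\rho_a+\rho_b)G_{ab}^2\le\sum_{a,b}(1+\rho_a)(1+\rho_b)G_{ab}^2=\sum_{a,b}\omega_a\omega_bE_{ab}^2.\qquad∎$$

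**Lemma 4.4** *Let $Y_a\equiv A_{aa}\,\omega_a^{-1/4}$ while $a\in R$, and $Y_a\equiv0$ afterwards. Then $\mathbb E\,Y_a^+\le Y_a$.*

**Proof.** Let $a\in R$. Selecting $i$ reduces $A_{aa}$ by $A_{ai}^2/A_{ii}$. This also holds for $i=a$ if we regard the new value as zero. The expected new value is therefore

$$A_{aa}-\frac1{2\tau}\sum_{i\in R}\omega_i^+A_{ai}^2\le A_{aa}(1-\rho_a/4).$$

The lemma follows from $(1+\rho_a)^{1/4}(1-\rho_a/4)\le1$. ∎

**Proof of Theorem 4.2.** Write $\kappa=\kappa(S)$. Neither $J$ nor the distribution of the order changes when $S$ is multiplied by a positive scalar, so we may assume $\kappa^{-1}I\preceq S\preceq I$. Every Schur complement $A$ satisfies the same bounds.

We label each pivot by its original index. Let $A^{[i]}$ be the Schur complement at the beginning of the round in which $i$ is selected. Let $u^{[i]}\in\Re^n$ have entries $A^{[i]}_{ai}/d_i$ at the indices $a$ selected after $i$, and zeros elsewhere. Since $(A^{[i]})^2\preceq A^{[i]}$,

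$$\|u^{[i]}\|^2\le1/d_i\le\kappa.\tag{14}$$

Now regard the pivots as independent variables, with the off-diagonal entries of $S$ fixed. The off-diagonal entries of the successive Schur complements, and the diagonal $z$ of $S$, are given by

$$A^+_{ab}=A_{ab}-\frac{A_{ai}A_{ib}}{d_i},\qquad z_a=d_a+\sum_{i\text{ before }a}\frac{(A^{[i]}_{ai})^2}{d_i}.\tag{15}$$

Let $E^j$ be the derivative with respect to $d_j$ of the off-diagonal part of the current $A$, evaluated at the pivots of $S$. It is determined by the selections made so far, and it is zero until $j$ is selected. At that moment its off-diagonal entries become $u^{[j]}_au^{[j]}_b$. Thereafter it evolves by (13).

Define $\Phi_j\equiv\kappa^2$ until $j$ is selected, and $\Phi_j\equiv\sum_{a,b}\omega_a\omega_b(E^j_{ab})^2$ afterwards. By (14) and $\omega_a\le1$, the selection of $j$ does not increase $\Phi_j$. Lemmas 4.3 and 4.4 show that $\sum_j\Phi_j$ and $\sum_aY_a$ are nonnegative supermartingales. Their initial values are $n\kappa^2$ and $\operatorname{tr}(S)\le n$.

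By Ville's maximal inequality, a nonnegative supermartingale ever exceeds four times its initial value with probability at most $1/4$. Hence, with probability at least $1/2$,

$$\sum_j\Phi_j\le4n\kappa^2\qquad\text{and}\qquad\sum_aY_a\le4n$$

at the beginning of every round. Assume this event. Since $A_{aa}\ge1/\kappa$, the second bound gives $\omega_a\ge(4n\kappa)^{-4}$ for all $a\in R$. The first then gives

$$\sum_j\|E^j\|_F^2\le4n\kappa^2(4n\kappa)^8.\tag{16}$$

Let $E^{j,[i]}$ be the value of $E^j$ at the beginning of the round in which $i$ is selected, padded with zeros to size $n\times n$. Differentiating the formula for $z$ in (15), we obtain

$$J^{-1}e_j=\frac{\partial z}{\partial d_j}=e_j-u^{[j]}\circ u^{[j]}+2\sum_iu^{[i]}\circ\bigl(E^{j,[i]}e_i\bigr).$$

By (14), (16) and the triangle inequality over $i$,

$$\|J^{-1}\|_F\le\sqrt n\,(1+\kappa)+2n\sqrt\kappa\cdot2\sqrt n\,\kappa\,(4n\kappa)^4\le(4n\kappa)^6.\qquad∎$$

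### 4.3 The sparse case

Algorithm 4.1 ignores fill. For sparse problems there is a complementary bound, in which the order enters only through the height of its elimination tree. We use the standard property that $L_{ji}\ne0$ with $j>i$ only if $j$ is an ancestor of $i$ in that tree [10].

**Proposition 4.5** *If every path from a leaf to a root of the elimination tree has at most $h$ vertices, then $\|J^{-1}\|_\infty\le\kappa(S)^{h-1}$.*

**Proof.** Since ancestry is transitive, $W$ and $J$ have the same support property as $L$. Hence $(J-I)^h=0$. The matrix $J-I$ is nonnegative, and its $j$-th row sum is $d_j\|W^Te_j\|^2-1\le\kappa(S)-1$. The finite Neumann series gives $\|J^{-1}\|_\infty\le\sum_{k<h}(\kappa(S)-1)^k\le\kappa(S)^{h-1}$. ∎

For the instances of Section 3, order the band matrix $M$ by nested dissection [8], and keep index $n$ last. For $M$ we then have $h=\mathcal O(\log n)$, and $\kappa(M)=\mathcal O(1)$ on $z(\mathcal N)$. The last row of $J$ has sum $1+\|M^{-1}M_0e\|^2=\mathcal O(n)$. Thus this single order gives $\|J^{-1}\|=n^{\mathcal O(1)}$ on the whole level set on which the natural order gives $2^{\Omega(n)}$.

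## 5 Complexity of Steepest Descent with Reordering

We now embed the pivoting rule in a standard short-step barrier scheme. Assume that $\|H\|\le1$ and $0<\epsilon\le1$, and put $\nu\equiv112\,n^2/\epsilon$. We make no attempt to reduce the exponents.

**Algorithm 5.1** Start with $\mu=2\sqrt n$ and $z=\mu e$. While $4n\mu>\epsilon$, divide $\mu$ by $1+1/(8n)$ and then repeat the following $\lceil\nu^{73}\rceil$ times.

1. Run Algorithm 4.1 on $S(z)$ until it returns an order with $\|J^{-1}\|_F\le\nu^{18}$.
2. In that order, put $w=w(z)$ and replace $z$ by $z\bigl(w-\nu^{-66}\nabla f_\mu(w)\bigr)$.

**Theorem 5.2** *If $\|H\|\le1$ and $0<\epsilon\le1$, Algorithm 5.1 returns a strictly feasible $z$ with $e^Tz\le f^*+\epsilon$ after $\mathcal O(\nu^{74})$ steepest descent steps. Each step costs $\mathcal O(n^3)$ operations in expectation, and $f_\mu$ is nonincreasing along the whole of each step.*

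The proof rests on the following estimate for one step.

**Lemma 5.3** *Suppose that $\epsilon/(8n)\le\mu\le2\sqrt n$ and $\Delta_\mu(z)\le1$. Then each run of Algorithm 4.1 passes the test in step 1 with probability at least $1/2$. The segment traversed in step 2 lies in $\Re^n_{++}$, and $f_\mu$ is nonincreasing along it. If $\Delta_\mu(z)\ge1/2$, the step reduces $\Delta_\mu$ by at least $\nu^{-73}$.*

**Proof.** Since $\operatorname{tr}(S_\mu^{-1})=n/\mu$, we have $S_\mu\succeq(\mu/n)I$. Also $f^*\le n$, because $e$ is feasible. Lemma 2.2 therefore gives

$$S(z)\succeq\frac\mu{7n}I\succeq\frac2\nu I,\qquad\operatorname{tr}S(z)=e^Tz\le n+4n\mu\le\frac\nu2.\tag{17}$$

Thus $4n\kappa(S(z))\le\nu^3$, and the first assertion follows from Theorem 4.2.

On the ball of radius $\nu^{-23}$ about $z$ we have $\nu^{-1}I\preceq S\preceq\nu I$. Lemma 2.1 and the definition of $\phi_\mu$ give, on this ball,

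$$\|w'\|\le\nu^2,\qquad\|w''\|\le\nu^3,\qquad\|\nabla\phi_\mu\|\le\nu^2,\qquad\|\nabla^2\phi_\mu\|\le\nu^3.$$

At its center, the accepted order satisfies $\|(w')^{-1}\|=\|2J^{-1}\operatorname{Diag}(w)\|\le\nu^{19}$. On the ball, $w'$ differs from its value at the center by at most $\nu^{-20}$. Hence $\|(w')^{-1}\|\le\nu^{20}$ throughout the ball.

Let $p\equiv\nabla f_\mu(w)$, so that $\|p\|\le\nu^{21}$, and let $\xi(t)\equiv z(w-tp)$. While $\xi(t)$ is in the ball, the entries of $w-tp$ are at least $\nu^{-1/2}$. Differentiating $w(\xi(t))=w-tp$ twice gives

$$\|\dot\xi\|\le\nu^{20}\|p\|\le\nu^{41},\qquad\|\ddot\xi\|\le\nu^{23}\|\dot\xi\|^2.$$

Therefore $\xi(t)$ is defined and remains in the ball for $0\le t\le\nu^{-66}$. On this interval,

$$\frac{d^2}{dt^2}f_\mu(w-tp)\le(\nu^3+\nu^{25})\|\dot\xi\|^2\le\nu^{66}\|p\|^2.$$

The first derivative at $t=0$ is $-\|p\|^2$. Hence $f_\mu$ is nonincreasing along the step and falls by at least $\frac12\nu^{-66}\|p\|^2$.

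Finally, suppose that $\Delta_\mu(z)\ge1/2$. Both $z$ and $z_\mu$ are positive vectors satisfying (17), so $\|z-z_\mu\|\le\nu$. By convexity,

$$\mu/2\le\nabla\phi_\mu(z)^T(z-z_\mu)\le\nu\,\|w'(z)^Tp\|\le\nu^3\|p\|.$$

The decrease in $\Delta_\mu$ is therefore at least $\mu\nu^{-72}/8\ge\nu^{-73}$. ∎

**Proof of Theorem 5.2.** We show that $\Delta_\mu(z)\le1/2$ whenever the condition $4n\mu>\epsilon$ is tested.

Hadamard's inequality gives $\phi_\mu(z)/\mu\ge\sum_i(z_i/\mu-\log z_i)\ge n-n\log\mu$ for all strictly feasible $z$. Since $\operatorname{tr}H=0$ and $\|H/\mu\|\le1/2$ at the start, the initial point satisfies

$$\Delta_\mu(\mu e)\le-\log\det(I+H/\mu)\le\|H\|_F^2/\mu^2\le1/4.$$

Suppose that $\Delta_\mu(z)\le1/2$, and let $\mu'=\mu/(1+1/(8n))$. Then $\phi_{\mu'}(z)/\mu'=\phi_\mu(z)/\mu+e^Tz/(8n\mu)$, so Lemma 2.2 gives

$$\Delta_{\mu'}(z)\le\Delta_\mu(z)+\frac{e^Tz-f^*}{8n\mu}\le1.$$

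All values of $\mu$ used by the algorithm lie in the range of Lemma 5.3. That lemma shows that the inner loop restores $\Delta_{\mu'}\le1/2$.

At termination, Lemma 2.2 gives $e^Tz-f^*\le4n\mu\le\epsilon$. The number of reductions of $\mu$ is $\mathcal O(n\log(2n/\epsilon))=\mathcal O(\nu)$. The factorization, the matrix $J^{-1}$, the gradient, and the recursion (15) for $z(w)$ each cost $\mathcal O(n^3)$ operations. ∎

The instances of Section 3 have $\|H\|=\mathcal O(\sqrt n)$, and rescaling $H$ only rescales $z$, $w$ and $\mu$. Algorithm 5.1 therefore solves them to any inverse-polynomial accuracy in polynomially many steps. For large $n$ its steps are robust descent steps, and it satisfies the centering hypothesis of Theorem 3.3. It escapes the exponential lower bound only because it changes the order.

## 6 Final Remarks

An order with little fill makes each evaluation of $f$ cheap, but it can make the number of steps exponential. Proposition 4.5 suggests that the height of the elimination tree should also be considered when an order is chosen for this transformation.

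Theorem 5.2 serves to separate polynomial from exponential behavior. Its bound is far weaker than those of Newton-based interior-point methods in the original variables, and we do not propose Algorithm 5.1 as a practical solver. Theorem 4.2 is a statement about a single matrix, so it also applies at each strictly feasible point when the off-diagonal data depend on further variables $y$, as in [3].

Three questions remain open. Our lower bound uses weights of both signs, and we do not know whether it holds for unweighted graphs. We do not know whether the dependence on $\kappa(S)$ in Theorem 4.2 is necessary. Finally, we do not know whether every instance has one fixed order that is polynomially conditioned along the whole central path, down to inverse-polynomial $\mu$, or whether some instances force a change of order.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

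[2] H. Y. Benson and R. J. Vanderbei. Solving problems with semidefinite and related constraints using interior-point methods for nonlinear programming. Report ORFE-99-01, Princeton University, revised 2000.

[3] S. Burer, R. D. C. Monteiro, and Y. Zhang. Solving semidefinite programs via nonlinear programming. Part I: Transformations and derivatives. Technical Report TR99-17, Rice University, 1999.

[4] S. Burer, R. D. C. Monteiro, and Y. Zhang. Solving a class of semidefinite programs via nonlinear programming. *Mathematical Programming*, 93:97–122, 2002.

[5] S. Burer, R. D. C. Monteiro, and Y. Zhang. Interior-point algorithms for semidefinite programming based on a nonlinear formulation. *Computational Optimization and Applications*, 22:49–79, 2002.

[6] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78, 2025. arXiv:2207.06503.

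[7] E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

[8] A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 10:345–363, 1973.

[9] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. Technical report, Department of Mathematics, University of Düsseldorf, 2011.

[10] J. W. H. Liu. The role of elimination trees in sparse factorization. *SIAM Journal on Matrix Analysis and Applications*, 11:134–172, 1990.

[11] I. Murray. Differentiation of the Cholesky decomposition. arXiv:1602.07527, 2016.

[12] S. Steinerberger. Randomly pivoted partial Cholesky: Random how? arXiv:2404.11487, 2024.
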